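\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,tabularx,booktabs,a4wide}
\usepackage{hyperref}

\newcommand{\ARH}{{\normalfont\textsc{ARH-UB}}\xspace}
\newcommand{\ub}{\operatorname{ub}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\XP}{\textsf{XP}\xspace}
\newcommand{\Wh}{\textsf{W[1]}-hard\xspace}

\begin{document}
\title{Short Proofs for Tree-Like Topologies:\\ Anonymous Refugee Housing with Upper-Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Refugee Housing on Tree-Like Topologies}
\institute{}
\maketitle

\begin{abstract}
[Schierreich; arXiv~'23] studied how to house refugees on the empty vertices of a graph when each inhabitant bounds the number of refugees next door. The central result there is that, parameterised by tree-width, the problem is in \XP and is \Wh. We give short proofs of both statements. For the algorithm, one polynomial identity and one update rule replace six recurrences and their correctness proofs. For hardness, we reduce directly from \textsc{Clique} with a single kind of gadget. The reduction also shows that, under the Exponential Time Hypothesis, the exponent $\Oh{\tw}$ of the algorithm is optimal up to a constant factor.

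\keywords{Refugee Housing \and Tree-Width \and Generating Functions \and Parameterised Complexity.}
\end{abstract}

\section{Introduction}

A community that receives refugees has to choose which of its vacant houses to offer them. Knop and Schierreich~\cite{KS} modelled this choice on a graph of houses, in which each inhabitant lists the numbers of neighbouring refugees that he or she accepts. Schierreich~\cite{S} then considered inhabitants who state only a maximum. The resulting problem is \textsc{Anonymous Refugee Housing with Upper-Bounds} (\ARH).

Among the results of~\cite{S}, we regard the classification by tree-width as the main one; it has by far the longest proof. It says that \ARH is in \XP~\cite[Theorem~6]{S} and is \Wh~\cite[Theorem~7]{S} for this parameter. The algorithm fills tables with four indices along a nice tree decomposition. It distinguishes six types of nodes, each with its own recurrence and its own lemma proving two implications. The hardness proof relies on the hardness of equitable colouring~\cite{Fellows}.

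\paragraph{Our Contribution.}
We prove both statements in full. For the algorithm, we take the product of $1+x_ux_v$ over the edges $\{u,v\}$ and apply one linear substitution per vertex. The outcome is the generating function of the admissible housings (Lemma~\ref{lem:identity}). A single rule evaluates this expression along any tree decomposition, and the rule is correct by the distributive law (Theorem~\ref{thm:xp}). The computation is still dynamic programming, but its proof needs no nice decomposition, node types, or partial solutions. Two further results of~\cite{S} come with it: fixed-parameter tractability for tree-width and maximum degree combined, and the \XP algorithm for relaxed upper-bounds, which is only sketched there.

For hardness, we start from \textsc{Clique} itself (Theorem~\ref{thm:hard}). The reduction is of about the same length as the one in~\cite{S}, but it makes the much more involved reduction of Fellows et al.~\cite{Fellows} unnecessary.\footnote{As printed, the reduction in~\cite{S} starts from equitable colouring with \emph{three} colours. That problem is fixed-parameter tractable by tree-width, since the usual colouring algorithm can also record the three class sizes. In~\cite{Fellows}, the number of colours is part of the parameter, so the reduction has to be run with a variable number of colours.} It also excludes running time $f(\tw)\cdot n^{o(\tw)}$ under the Exponential Time Hypothesis (ETH). The only results we import are the hardness of \textsc{Clique} and an algorithm for finding tree decompositions.

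\paragraph{Related Work.}
Membership in \XP can also be deduced from the algorithm of Ganian et al.~\cite{GOR} for integer programmes of bounded incidence tree-width; see also Szeider's meta-theorem for local cardinality constraints~\cite{SzMSO}. Such a deduction leaves the dynamic programme inside the cited theorem. The closest recent direct treatment we know is by Chatterjee et al.~\cite{DSQ}, for the related \textsc{Dominating Set with Quotas}. Their algorithm has five node types, and their hardness proof again starts from equitable colouring.

The ingredients of our algorithm are known. We view a housing as a subgraph with prescribed degree sets, that is, a general factor in the sense of Lov\'asz~\cite{Lovasz}. Wagner~\cite{Wagner} used the edge product with degree-dependent weights to study the zeros of polynomials that count such subgraphs. Our update rule is variable elimination~\cite{BB,Dechter}, and Butera and Pernici~\cite{BP} evaluate matching polynomials in a similar way. What we add is the use of these tools to remove the case analysis.

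Our reduction borrows the layout of Marx's grid tiling~\cite{Marx,Cygan} and the standard encoding of a number $a$ by the pair $(a,q-a)$. Selectors that control blocks of vertices or variables appear in reductions for threshold constraints~\cite{Dell} and harmless sets~\cite{GM}. Selection by an ``all but one'' bound appears in~\cite{SzHard}.

\section{Preliminaries}

We write $[q]=\{1,\ldots,q\}$. For a condition $C$, the value $\mathbf{1}[C]$ is $1$ if $C$ holds and $0$ otherwise.

\subsection{Graph Theory}
Graphs are finite, simple, and undirected. For $G=(V,E)$, we put $n=|V|$ and denote the neighbourhood of $v$ by $N(v)$, its degree by $\deg(v)$, and the maximum degree by $\Delta$.

\subsection{Refugee Housing}
A \emph{topology} is a graph whose vertices are partitioned into \emph{inhabitants} $V_I$ and \emph{empty vertices} $V_U$; we identify each inhabitant with the vertex that he or she occupies. Every $h\in V_I$ has an \emph{upper-bound} $\ub(h)\in\{0,\ldots,\deg(h)\}$. A \emph{housing} is a set $\pi\subseteq V_U$, under which $h$ \emph{sees} $|N(h)\cap\pi|$ refugees. It is \emph{inhabitants-respecting} if no $h$ sees more than $\ub(h)$.

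\subsection{Parameterised Complexity}
We use the terminology of~\cite{Cygan}. The \textsc{Clique} problem asks whether a $q$-vertex graph has $k$ pairwise adjacent vertices. It is \Wh parameterised by $k$~\cite{DF}. Under ETH, it has no $f(k)\cdot q^{o(k)}$-time algorithm for any computable $f$~\cite{Chen}.

\subsection{Structural Parameters}
A \emph{tree decomposition} of $G$ is a rooted tree with a \emph{bag} $\beta(t)\subseteq V$ at each node $t$. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The \emph{width} is the largest bag size minus one, and the least possible width is the \emph{tree-width} $\tw=\tw(G)$. A decomposition of width at most $2\tw+1$ can be found in $2^{\Oh{\tw}}\cdot n^{\Oh{1}}$ time~\cite{Korhonen}. After adjacent nested bags are merged, it has at most $n$ nodes.

\section{The Model}

The problem from~\cite{S} is the following.

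\medskip\noindent
\begin{tabularx}{\linewidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Anonymous Refugee Housing with Upper-Bounds}}\\\midrule
\emph{Input:} & A topology $G$, upper-bounds $\ub$, and a positive integer $R\le|V_U|$.\\
\emph{Question:} & Does some inhabitants-respecting housing have size $R$?\\
\bottomrule
\end{tabularx}
\medskip

\noindent Equivalently, we ask whether $z^R$ has a positive coefficient in
\[
Z=\sum_{\pi\text{ inhabitants-respecting}}z^{|\pi|}.
\]
We delete all edges inside $V_I$ and inside $V_U$. This preserves $Z$ and increases neither $\tw$ nor $\Delta$. An upper-bound may now exceed the degree, which does not matter for the algorithm.

Give each vertex $v$ a variable $x_v$ and, for integers $d\ge0$, the weights
\[
w_v(d)=\begin{cases}
\mathbf{1}[d=0]+z\cdot\mathbf{1}[d=\deg(v)] & \text{if } v\in V_U,\\
\mathbf{1}[d\le\ub(v)] & \text{if } v\in V_I.
\end{cases}
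\]
Informally, an empty vertex uses none or all of its edges, and an inhabitant tolerates at most $\ub(v)$ used edges. Let $L_v$ be the linear operator that replaces $x_v^d$ by $w_v(d)$. That is, $L_v\bigl(\sum_{d\ge0}Q_dx_v^d\bigr)=\sum_{d\ge0}Q_d\,w_v(d)$ for polynomials $Q_d$ in which $x_v$ does not occur. The weights contain no $x$-variable, so these operators commute. We write $L_S$ for the composition of the $L_v$ with $v\in S$. By the distributive law,
\begin{equation}\label{eq:dist}
L_S(PQ)=P\cdot L_S(Q)\qquad\text{if no $x_v$ with $v\in S$ occurs in $P$.}
\end{equation}

\begin{example}
Let the topology be a path $u,h,u'$ with the single inhabitant $h$, where $\ub(h)=1$. The operators $L_u$ and $L_{u'}$ turn $(1+x_ux_h)(1+x_{u'}x_h)$ into $(1+zx_h)^2$, and $L_h$ turns this into $1+2z$. There are indeed two ways to house one refugee and no way to house two.
\end{example}

The same calculation works in general.

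\begin{lemma}\label{lem:identity}
$Z=L_V\bigl(\prod_{\{u,h\}\in E}(1+x_ux_h)\bigr)$.
\end{lemma}
\begin{proof}
Group the factors by their empty endpoint $u$. The variable $x_u$ occurs only in the group $\prod_{h\in N(u)}(1+x_ux_h)$, which $L_u$ maps to $1+z\prod_{h\in N(u)}x_h$, also when $N(u)=\emptyset$. By~\eqref{eq:dist}, applying $L_{V_U}$ to the whole product gives
\[
\prod_{u\in V_U}\Bigl(1+z\prod_{h\in N(u)}x_h\Bigr)=\sum_{\pi\subseteq V_U}z^{|\pi|}\prod_{h\in V_I}x_h^{|N(h)\cap\pi|}.
\]
Now $L_{V_I}$ maps the term of $\pi$ to $z^{|\pi|}$ if $\pi$ is inhabitants-respecting, and to $0$ otherwise.\qed
\end{proof}

\section{Finding Housings in Tree-Like Networks}

We first evaluate the expression of Lemma~\ref{lem:identity} along a tree decomposition.

\begin{theorem}\label{thm:xp}
The \ARH problem can be solved in $(\Delta+1)^{\Oh{\tw}}\cdot n^{\Oh{1}}$ time. In particular, it is in \XP parameterised by the tree-width of the topology.
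\end{theorem}
\begin{proof}
Compute a tree decomposition of width $k\le2\tw+1$ with at most $n$ nodes, and add a new root $r$ with an empty bag. Assign every edge $\{u,h\}$ to one node whose bag contains it. Initialise $P_t$ to the product of $1+x_ux_h$ over the edges assigned to $t$. While there is a leaf $t\ne r$, with parent $s$, set
\[
P_s\leftarrow P_s\cdot L_{\beta(t)\setminus\beta(s)}(P_t)
\]
and delete $t$.

Each $P_t$ only ever involves $z$ and the variables of $\beta(t)$, because the rule removes the variables outside $\beta(s)$. Let $W$ be the union of the remaining bags. We claim that $L_W(\prod_tP_t)$, with the product over the remaining nodes, never changes. Indeed, by the subtree condition, the vertices of $S=\beta(t)\setminus\beta(s)$ lie in no remaining bag other than $\beta(t)$. Hence deleting $t$ turns $W$ into $W\setminus S$, and~\eqref{eq:dist} gives
\[
L_W\Bigl(P_t\prod_{t'\ne t}P_{t'}\Bigr)=L_{W\setminus S}\Bigl(L_S(P_t)\prod_{t'\ne t}P_{t'}\Bigr),
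\]
as claimed. At the start this value is $Z$, by Lemma~\ref{lem:identity}. At the end it is $P_r$, from which we read off the coefficient of $z^R$.

Every edge factor and every operator $L_v$ is used once. So each polynomial that arises has degree at most $\Delta$ in each $x_v$ and at most $n$ in $z$, and thus at most $(n+1)(\Delta+1)^{k+1}$ terms. Its coefficients are non-negative integers with sum at most $2^{|E|+n}$, since each factor and each operator at most doubles the sum. Performing the $\Oh{|E|+n}$ multiplications and substitutions term by term gives the stated time. Membership in \XP follows from $\Delta+1\le n$.\qed
\end{proof}

To obtain an actual housing in a \emph{yes}-instance, go through the empty vertices and delete each one whose deletion keeps the coefficient of $z^R$ positive. Every surviving empty vertex belongs to all surviving solutions, so these vertices form a solution. The running time also yields~\cite[Corollary~1]{S}.

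\begin{corollary}
The \ARH problem is fixed-parameter tractable for the parameter $\tw+\Delta$.
\end{corollary}

For tree-width alone, we have the matching lower-bound.

\begin{theorem}\label{thm:hard}
Parameterised by the tree-width of the topology, \ARH is \Wh. Under ETH, it cannot be solved in $f(\tw)\cdot n^{o(\tw)}$ time for any computable $f$.
\end{theorem}
\begin{proof}
Let $(H,k)$ be an instance of \textsc{Clique} with $V(H)=[q]$, $E(H)\ne\emptyset$, and $2\le k\le q$. Consider \emph{cells} $(i,j)\in[k]^2$, with indices taken modulo $k$. The \emph{tiles} of a cell are
\[
S_{i,i}=\{(a,a)\mid a\in[q]\},\qquad S_{i,j}=\{(a,b)\mid\{a,b\}\in E(H)\}\quad\text{for } i\ne j.
\]
A choice of one tile $(a_{i,j},b_{i,j})\in S_{i,j}$ per cell is \emph{consistent} if $a_{i,j}=a_{i,j+1}$ and $b_{i,j}=b_{i+1,j}$ for all $i,j$. A clique $v_1,\ldots,v_k$ gives the consistent choice $(v_i,v_j)$. Conversely, a consistent choice has $(a_{i,j},b_{i,j})=(a_{i,i},a_{j,j})$, so $a_{1,1},\ldots,a_{k,k}$ form a $k$-clique.

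\paragraph{Construction.}
For each cell, create three inhabitants called \emph{guards}: $g_{i,j}$ with upper-bound $|S_{i,j}|-1$, and $\rho_{i,j}$ and $\gamma_{i,j}$ with upper-bound $q$. For each tile $(a,b)\in S_{i,j}$, create a star of empty vertices with $2q$ leaves. Join its centre to $g_{i,j}$. Split its leaves into groups of sizes
\[
a,\quad q-a,\quad b,\quad q-b,\qquad\text{and join these to}\qquad\rho_{i,j},\quad\rho_{i,j-1},\quad\gamma_{i,j},\quad\gamma_{i-1,j},
\]
respectively. Subdivide each edge of the star by an inhabitant with upper-bound $1$, so that a housing cannot use both the centre and a leaf. Let $R$ be the sum of the upper-bounds of the guards.

The neighbourhoods of the guards partition $V_U$. If $a$ is an endpoint of an edge of $H$, then every cell has a tile starting with $a$ and a tile ending with $a$. So every $\rho$- and $\gamma$-guard has degree at least $a+(q-a)=q$. Thus no upper-bound exceeds the degree, $R\le|V_U|$, and we have a valid instance. It has $\Oh{k^2q^3}$ vertices and is built in polynomial time.

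\paragraph{Correctness.}
Since the guards' neighbourhoods partition $V_U$, an inhabitants-respecting housing has size $R$ if and only if every guard sees exactly its upper-bound.

With a choice of tiles, associate the housing that consists of the leaves of the chosen stars and the centres of all other stars. Each subdividing inhabitant then sees one refugee, $g_{i,j}$ sees $|S_{i,j}|-1$, and
\begin{equation}\label{eq:load}
\rho_{i,j}\text{ sees }q+a_{i,j}-a_{i,j+1},\qquad\gamma_{i,j}\text{ sees }q+b_{i,j}-b_{i+1,j}.
\end{equation}
Hence a consistent choice gives a solution.

Conversely, let $\pi$ be a solution. As $g_{i,j}$ sees $|S_{i,j}|-1$ refugees, exactly one centre in each cell is unused. Choose its tile. Only the $2qk^2$ leaves of the chosen stars can be used, and the $\rho$- and $\gamma$-guards see $2qk^2$ refugees in total, so all these leaves are used. Thus $\pi$ is the housing associated with the choice. All numbers in~\eqref{eq:load} equal $q$, so the choice is consistent.

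\paragraph{Tree-Width.}
Deleting the $\rho$- and $\gamma$-guards leaves one tree per cell. Take a path of bags $B_1,\ldots,B_k$, where
\[
B_i=\{\rho_{i,j},\ \gamma_{i-1,j},\ \gamma_{i,j},\ \gamma_{k,j}\mid j\in[k]\}.
\]
Each deleted guard lies in consecutive bags, and $B_i$ contains all outside neighbours of the tree of each cell $(i,j)$. Take a width-one decomposition of that tree, add $B_i$ to all its bags, and attach it to the bag $B_i$. This shows $\tw\le4k+1$. As $n=q^{\Oh{1}}$, both claims follow from the corresponding facts about \textsc{Clique}.\qed
\end{proof}

\section{Relaxing the Upper-Bounds}

The upper-bounds enter the algorithm only through the weights, so other preferences need no new argument. The \emph{excess} of a housing is $\exc(\pi)=\sum_{h\in V_I}\max\{0,|N(h)\cap\pi|-\ub(h)\}$. The \textsc{Relaxed} \ARH problem~\cite{S} asks for a housing of size $R$ whose excess is at most a given $\tau$. In the anonymous model of~\cite{KS}, each inhabitant $h$ must instead see a number of refugees from a given set $A_h$.

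\begin{corollary}
Both of these problems can be solved in $(\Delta+1)^{\Oh{\tw}}\cdot n^{\Oh{1}}$ time.
\end{corollary}
\begin{proof}
For approval sets, use $w_h(d)=\mathbf{1}[d\in A_h]$ in Lemma~\ref{lem:identity} and Theorem~\ref{thm:xp}. For the relaxed problem, use $w_h(d)=y^{\max\{0,d-\ub(h)\}}$ with a new variable $y$. The algorithm then computes $\sum_{\pi\subseteq V_U}z^{|\pi|}y^{\exc(\pi)}$, and we look for a term $z^Ry^e$ with $e\le\tau$. The degree in $y$ never exceeds $|E|$, so the running time grows by a polynomial factor.\qed
\end{proof}

\section{Conclusions}

The tree-width classification of \ARH rests on two observations. The housings are enumerated by a product of edge factors whose variables can be removed bag by bag. And if $R$ is the total capacity of guards whose neighbourhoods partition the empty vertices, their upper-bounds become equations, which suffice to encode a clique. Under ETH, this determines the exponent of $n$ up to a constant factor. We have not tried to determine the best constant.

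\begin{thebibliography}{99}

\bibitem{BB} Bertel\`e, U., Brioschi, F.: Nonserial Dynamic Programming. Academic Press (1972)

\bibitem{BP} Butera, P., Pernici, M.: Sums of permanental minors using Grassmann algebra. arXiv:1406.5337 (2014)

\bibitem{DSQ} Chatterjee, S., Gupta, S., Saurabh, S., Seetharaman, S., Upasana, A.: Dominating set with quotas: Balancing coverage and constraints. arXiv:2604.04912 (2026)

\bibitem{Chen} Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. \textbf{72}(8), 1346--1367 (2006)

\bibitem{Cygan} Cygan, M., Fomin, F.V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)

\bibitem{Dechter} Dechter, R.: Bucket elimination: A unifying framework for reasoning. Artif. Intell. \textbf{113}, 41--85 (1999)

\bibitem{Dell} Dell, H., Kim, E.J., Lampis, M., Mitsou, V., M\"omke, T.: Complexity and approximability of parameterized MAX-CSPs. arXiv:1511.05546 (2015)

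\bibitem{DF} Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)

\bibitem{Fellows} Fellows, M.R., Fomin, F.V., Lokshtanov, D., Rosamond, F., Saurabh, S., Szeider, S., Thomassen, C.: On the complexity of some colorful problems parameterized by treewidth. Inf. Comput. \textbf{209}(2), 143--153 (2011)

\bibitem{GM} Gaikwad, A., Maity, S.: The harmless set problem. arXiv:2111.06267 (2021)

\bibitem{GOR} Ganian, R., Ordyniak, S., Ramanujan, M.S.: Going beyond primal treewidth for (M)ILP. In: AAAI~'17 (2017)

\bibitem{KS} Knop, D., Schierreich, \v{S}.: Host community respecting refugee housing. In: AAMAS~'23 (2023). arXiv:2302.13997

\bibitem{Korhonen} Korhonen, T.: A single-exponential time 2-approximation algorithm for treewidth. In: FOCS~'21 (2021)

\bibitem{Lovasz} Lov\'asz, L.: The factorization of graphs. II. Acta Math. Acad. Sci. Hungar. \textbf{23}, 223--246 (1972)

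\bibitem{Marx} Marx, D.: On the optimality of planar and geometric approximation schemes. In: FOCS~'07 (2007)

\bibitem{S} Schierreich, \v{S}.: Towards more realistic models for refugee integration: Anonymous refugee housing with upper-bounds. arXiv:2308.09501 (2023)

\bibitem{SzHard} Szeider, S.: Not so easy problems for tree decomposable graphs. Ramanujan Math. Soc. Lect. Notes Ser. \textbf{13}, 179--190 (2010). arXiv:1107.1177

\bibitem{SzMSO} Szeider, S.: Monadic second order logic on graphs with local cardinality constraints. ACM Trans. Comput. Log. \textbf{12}(2), article 12 (2011)

\bibitem{Wagner} Wagner, D.G.: Weighted enumeration of spanning subgraphs with degree constraints. J. Comb. Theory Ser. B \textbf{99}(2), 347--357 (2009). arXiv:0803.1659

\end{thebibliography}
\end{document}
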